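# Trimming Rows and Columns at Once: A Convex Program for Trimmed PCA in Every Unitarily Invariant Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trimmed principal component analysis discards the observations that fit a low-rank model worst. We ask how to discard contaminated observations and contaminated variables together. We show that convex programming does this for every data matrix and every unitarily invariant norm, including the spectral norm. Given budgets of $K$ components, $P$ rows and $Q$ columns, our method competes with every solution that uses $k$ components, $p$ rows and $q$ columns, provided that $\rho=k/K+p/P+q/Q<1$. Its approximation ratio is arbitrarily close to $2/((1-\rho)(2-\rho))$. In the Frobenius norm the ratio improves to $1$. Under the Small Set Expansion Hypothesis, every finite ratio is NP-hard to achieve when $\rho$ is a constant larger than $1$. As an application, a low-rank matrix with arbitrarily corrupted rows and columns can be denoised at the uncontaminated rate outside a proportional number of rows and columns, with no incoherence assumption.

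## 1 Introduction

A data matrix can be contaminated in two directions. A column may record an unrepresentative subject, and a row may record a faulty measurement. A single line of either kind can determine the leading principal component. Trimmed estimation, which goes back to Rousseeuw [17], handles contamination by choosing the data to discard and the model to fit in one optimization problem.

Aravkin and Davis [2] apply this idea to principal component analysis (PCA). For a matrix $A\in\mathbb R^{m\times n}$ with columns $a_j$, they run their SMART algorithm on

$$
\min_{w\in[0,1]^n,\ \sum_j w_j=h}\ \ \min_{U^TU=I_k}\ \ \sum_{j=1}^n w_j\,\|(I-UU^T)a_j\|^2. \tag{1}
$$

On the US Judges data they use (1) twice: first on $A^T$ to discard rating categories, and then on the reduced matrix to discard judges. The experiment raises a question that they do not pursue. Can both axes be trimmed together, with a guarantee on the result?

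Call a row or a column a *line*. For a set $R$ of lines, let $A^R$ be $A$ with those lines replaced by zeros. Let $\mathrm{err}_k(X)$ be the distance from $X$ to the matrices of rank at most $k$, in a given unitarily invariant norm. Two-sided trimmed PCA is the problem

$$
\mathrm{OPT}(k,p,q)=\min\{\mathrm{err}_k(A^R)\ :\ R\text{ has at most }p\text{ rows and }q\text{ columns}\}. \tag{2}
$$

Problem (1) is the Frobenius case with $p=0$ and $q=n-h$. There, sorting finds the best trimming once the model is fixed. This is no longer so in (2):

> even for $k=0$, when there is no model to fit, (2) contains the NP-hard problem of finding an all-zero submatrix of a prescribed shape.

Earlier work concentrates on trimming one axis. Simonov et al. [19] solve (1) exactly in time $n^{O(m^2)}$. Bhaskara and Kumar [3] obtain Frobenius error within $1+\varepsilon$ of the optimum by deleting $(1+\zeta)q$ columns and using rank $O(k\varepsilon^{-6}(\log(n/q)+1/\zeta))$. Building on Hardt and Moitra [10], they also give evidence that the budgets must be relaxed.

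Other guarantees need assumptions on the data. Outlier Pursuit [22] assumes incoherence. Deshpande and Pratap [6] assume that the inliers account for a fixed share of the total error. Steinhardt, Charikar and Valiant [20] obtain rank $O(k)$ and a constant ratio in the spectral norm when the clean columns satisfy a resilience condition.

The closest two-sided method we know is that of Acharya et al. [1], who delete vertices of a corrupted random graph to reduce a spectral norm. That task corresponds to $k=0$. We know of no published worst-case guarantee for (2) with general $k$, in any norm.

There are two obstacles to using the known methods. First, one-sided solvers do not compose: trimming one axis and then the other can fail by an infinite factor, even if both steps are solved exactly (Section 4.1). Second, the Frobenius error is dominated by the bulk of the noise, and so it can hide a spurious component far above the noise level. The spectral norm sees such a component, but it is not a sum of losses over data points.

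### 1.1 Contributions

The user chooses budgets $K,P,Q$. For a competing solution with parameters $k,p,q$, write

$$
\rho=\frac kK+\frac pP+\frac qQ,\qquad \chi(\rho)=\frac{2}{(1-\rho)(2-\rho)}.
$$

*A Convex Program for Every Norm.* We give a convex function of the logarithms of the row and column weights. Minimizing it and deleting the lines of least weight has the following guarantee (Theorem 1):

> whenever $\rho<1$, the error is at most $(1+\varepsilon)\chi(\rho)\,\mathrm{OPT}(k,p,q)$.

This holds for every matrix and every unitarily invariant norm. The algorithm does not need to know $k$, $p$ or $q$.

*No Loss in the Frobenius Norm.* For least squares, a path-following variant has ratio $1$ (Theorem 2). For fixed $\rho<1$, it uses polylogarithmically many singular value decompositions (SVDs).

*A Sharp Threshold.* Under the Small Set Expansion Hypothesis, every finite ratio is NP-hard to achieve when the three fractions are positive constants with sum larger than $1$ (Theorem 3). This includes cases in which any two of them sum to less than $1$.

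*Organization.* Section 2 describes the algorithms and Section 3 states their guarantees. Section 4 treats sequential trimming, denoising, and graphs. The theorems are proved in the appendices.

### 1.2 Notation

We assume $A\ne0$, $1\le K\le\min(m,n)$, $1\le P\le m$ and $1\le Q\le n$. Put $N=m+n$ and $d=\operatorname{rank}A$. Rows and columns carry disjoint labels, and $\mathcal L$ is the set of all $N$ lines. For $x\in\mathbb R^{\mathcal L}$ and $U\subseteq\mathcal L$, we write $x(U)=\sum_{i\in U}x_i$, and $\mathbf 1_U$ is the indicator vector of $U$.

Singular values are listed in decreasing order, and $X_{[k]}$ is the rank-$k$ truncated SVD of $X$. A unitarily invariant norm has the form $\|X\|_\nu=\nu(\sigma(X))$, where $\nu$ is a norm invariant under permutations and sign changes. We normalize $\nu(1,0,\dots,0)=1$ and pad short vectors with zeros. We use the following standard facts [4]:

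- $\mathrm{err}_k(X)=\|X-X_{[k]}\|_\nu$;
- multiplication by a contraction does not increase any singular value;
- $\langle X,Y\rangle\le\sum_r\sigma_r(X)\sigma_r(Y)$.

Statements about polynomial time assume that $A$ is rational and that $\nu$ can be evaluated to any precision in polynomial time.

## 2 Algorithm

As in (1), we attach a weight in $[0,1]$ to each item that may be discarded. Line $i$ receives weight $e^{-z_i}$, with $z_i\ge0$. For a scale $\theta\in\mathbb R$, the weighted matrix is

$$
M=M(\theta,z),\qquad M_{ij}=e^{(\theta-z_i-z_j)/2}A_{ij}.
$$

Let $M=\sum_{r\le d}\sigma_ru_rv_r^T$ be an SVD. We allow the singular values to be reduced too, and we charge the logarithm of every reduction:

$$
F_\theta(z)=\min_{t\in\mathbb R^d_+}\Big\{\omega(e^{-t_1}\sigma_1,\dots,e^{-t_d}\sigma_d)+2\sum_rt_r\Big\},\qquad
\Phi_\theta(z)=F_\theta(z)+\langle\lambda,z\rangle. \tag{3}
$$

The *price* $\lambda_i$ is $K/P$ for a row and $K/Q$ for a column, so $\lambda_i\ge1/N$. We take $\omega=2\nu$ in Algorithm 1 and $\omega=\|\cdot\|_2^2$ in Algorithm 2. In both cases $\Phi_\theta$ is convex (Lemma 1).

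### 2.1 Implementation and Features

**Algorithm 1** (any unitarily invariant norm; parameters $\varepsilon,\delta\in(0,1)$)

1. Set $\eta=\varepsilon^2/40$.
2. For $\tau=\frac12\delta\|A\|_\nu e^{j\eta}$, $j=0,1,\dots$, up to the first value exceeding $\|A\|_\nu$:
   - set $\theta=2\log(K/\tau)$;
   - minimize $\Phi_\theta$ over $z\ge0$ to additive accuracy $\eta^2/(4N)$;
   - let $R_\tau$ consist of the $P-1$ rows and the $Q-1$ columns with the largest $z_i$.
3. Return the set $R=R_\tau$ with the smallest $\mathrm{err}_{K-1}(A^{R})$.

*Scores.* Suppose that $\omega$ is differentiable on $(0,\infty)^d$, and let $t$ attain the minimum in (3). Define

$$
c_r=e^{-t_r}\sigma_r,\qquad y=\tfrac12\nabla\omega(c),\qquad g_r=c_ry_r,\qquad D=\sum_rg_r.
$$

We call $C=\sum_rc_ru_rv_r^T$ the *clipped matrix*. The *scores* of row $i$ and column $j$ are

$$
\ell_i=\sum_rg_ru_r(i)^2,\qquad \ell_j=\sum_rg_rv_r(j)^2.
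$$

*One Number Controls Three Budgets.* The row scores sum to $D$, and so do the column scores. At a minimizer of $\Phi_\theta$, no score exceeds its price, and every downweighted line has score equal to its price. Likewise, every reduced singular value has $g_r=1$. The single inequality $D<K$ therefore implies that fewer than $P$ rows, $Q$ columns and $K$ singular values have been changed.

A competitor's lines and components account for at most $\rho K$ of the total $D$. Lemma 3 shows that the remainder must appear in the competitor's error. So if some competitor has small error, then $D<K$.

*Following the Scale.* For $\omega=\|\cdot\|_2^2$ we have $c_r=\min(\sigma_r,1)$ and $g_r=c_r^2$, and the scores are the squared line norms of $C$. With $g_r=0$ for $r>d$, define the *load*

$$
Z=\frac1K\max\Big\{\sum_{r\le K}g_r,\ \ \max_{U:\ P\text{ rows}}\ell(U),\ \ \max_{U:\ Q\text{ columns}}\ell(U)\Big\}.
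$$

Algorithm 2 raises $\theta$ slowly and tracks a minimizer with Frank–Wolfe steps [8]. It stops just before the load reaches $1$.

**Algorithm 2** (Frobenius norm; parameters $\eta\in(0,1/21]$ and $\delta\in(0,1)$)

1. Rescale so that $\|A\|_F=1$. Set $\theta_0=-\log(2N)$, $\theta_1=\log(N/\delta^2)$, $\Theta=\theta_1-\theta_0+3$ and $\gamma=\eta^3/(12\Theta)$. Start at $\theta=\theta_0$, $z=0$.
2. While $Z<1-4\eta$ and $\theta<\theta_1$, let $U=\{i:\ell_i>\lambda_i\}$ and update
$$z\leftarrow(1-\gamma/\Theta)z+\gamma\mathbf 1_U,\qquad\theta\leftarrow\theta+\gamma^2/\Theta.$$
3. Let $H=\{i:z_i\ge\eta\}$, and let $B$ consist of the $P$ rows and the $Q$ columns of highest score. Return a set $R$ of exactly $P$ rows and $Q$ columns with $H\subseteq R\subseteq H\cup B$.

### 2.2 Connection to Leverage Score Reweighting

Rescaling points until none has large leverage is the idea behind Tyler's estimator [21] and Forster's theorem [7]. Hardt and Moitra [10] relate such rescalings to robust subspace recovery. Cohen et al. [5] show that all leverage scores can be capped by reweighting few points, and our count of downweighted lines is their argument.

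These works rescale one axis. With two axes, deleting a row changes every column, and the lower bound on a competitor needs a different proof. Lemmas 2 and 3 supply it.

### 2.3 Connection to Diagonal Scaling and Graph Cuts

The convexity of the spectral norm under exponential diagonal scaling is due to Sezginer and Overton [18]. Lemma 1 applies the same principle to compound matrices. Bicriteria guarantees in which the reciprocals of two factors sum to $1$ appear in the work of Hayrapetyan et al. [11] on unbalanced graph cuts.

## 3 Approximation Theory

Table 1 compares our results with the closest published ones.

| Result | Trims | Norm | Resources | Ratio |
|---|---|---|---|---|
| [3] | columns | Frobenius | rank $O(k\varepsilon^{-6}(\log\frac nq+\frac1\zeta))$, $(1+\zeta)q$ columns | $1+\varepsilon$ |
| [20], resilient data | columns | spectral | rank $O(k)$ | $O(1)$ on the clean columns |
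| Theorem 1 | both axes | any | $\rho<1$ | $(1+\varepsilon)\chi(\rho)$ |
| Theorem 2 | both axes | Frobenius | $\rho<1$ | $1$ |
| Corollary 1 | both axes | Frobenius | rank $k$, $O(kp/\varepsilon)$ rows, $O(kq/\varepsilon)$ columns | $1+\varepsilon$ |
| Theorem 3 | both axes | any | constant $\rho>1$ | every finite ratio is hard |

*Table 1. Guarantees for trimmed PCA. "Any" means any unitarily invariant norm.*

### 3.1 Every Unitarily Invariant Norm

**Theorem 1 (Convex Two-Sided Trimming).** *Algorithm 1 runs in time polynomial in the size of $A$, $1/\varepsilon$ and $\log(1/\delta)$. It deletes $P-1$ rows and $Q-1$ columns. For every $(k,p,q)$ with $\rho\le1-\varepsilon$,*

$$
\mathrm{err}_{K-1}(A^R)\le\max\big\{(1+\varepsilon)\,\chi(\rho)\,\mathrm{OPT}(k,p,q),\ \ \delta\|A\|_\nu\big\}.
$$

The proof is in Appendix A. For example, rank $6k$ with $6p$ deleted rows and $6q$ deleted columns gives ratio $3$ in every norm. The factor $\chi(\rho)$ tends to $1$ as the budgets grow.

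The term $\delta\|A\|_\nu$ can be removed in polynomial time. Scale $A$ to have integer entries. The product of the nonzero squared singular values of $A^R$ is then a positive integer, so every nonzero error is at least $\|A\|_F^{-N}$. It suffices to make $\delta\|A\|_\nu$ smaller than this.

### 3.2 The Frobenius Norm

**Theorem 2 (No Loss for Least Squares).** *Let $\varepsilon\in(0,1)$ and $\eta=\varepsilon/21$. Algorithm 2 computes $O(\varepsilon^{-6}\log^4(N/\delta))$ SVDs of $m\times n$ matrices. It deletes $P$ rows and $Q$ columns. For every $(k,p,q)$ with $\rho\le1-\varepsilon$, in the Frobenius norm,*

$$
\mathrm{err}_K(A^R)\le\max\{\mathrm{OPT}(k,p,q),\ \delta\|A\|_F\}.
$$

By trimming more, we can avoid increasing the rank at all.

**Corollary 1 (Exact Rank).** *Let $\varepsilon\in(0,1)$, $K=k+1$, $P\ge6Kp/\varepsilon$, $Q\ge6Kq/\varepsilon$ and $\eta=\varepsilon/(100K)$. Then the output of Algorithm 2 satisfies*

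$$\mathrm{err}_k(A^R)\le\max\{(1+\varepsilon)\mathrm{OPT}(k,p,q),\ \delta\|A\|_F\}.$$

Both statements are proved in Appendix B.

### 3.3 The Threshold Is Sharp

The Small Set Expansion Hypothesis (SSEH) [15] states that for every $\xi>0$ there is $\mu>0$ for which the following is NP-hard. Given a regular graph, decide whether some set containing a $\mu$ fraction of the vertices has edge expansion at most $\xi$, or every such set has expansion at least $1-\xi$.

**Theorem 3 (Hardness beyond the Threshold).** *Assume SSEH. Fix $\kappa,\alpha,\beta\in(0,1)$ with $\kappa+\alpha+\beta>1$. Given an integer matrix $A$ and budgets $K,P,Q$, it is NP-hard to distinguish*

$$
\mathrm{OPT}(\lfloor\kappa K\rfloor,\lfloor\alpha P\rfloor,\lfloor\beta Q\rfloor)=0\qquad\text{from}\qquad\mathrm{OPT}(K,P,Q)>0.
$$

An algorithm with a finite ratio in any norm would distinguish these cases. The proof is in Appendix C.

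## 4 Examples

The examples in this section are analytic. We have not optimized the constants in the algorithms or tested them numerically.

### 4.1 Trimming one axis after the other

Fix any $K,P,Q$ and an integer $J>\max(P,Q)$. Let $X$ be a vertical stack of $J$ copies of $I_{K+1}$, and let

$$
A=\begin{pmatrix}bX&0\\0&X^T\end{pmatrix},\qquad b^2>J.
$$

Deleting the columns of the first block and the rows of the second shows that $\mathrm{OPT}(0,K+1,K+1)=0$. The corresponding $\rho$ is arbitrarily small when $P$ and $Q$ are large.

Now delete $P$ rows so as to minimize the rank-$K$ Frobenius error exactly. The first block always holds the $K+1$ largest singular values. Deleting copies of one of its rows lowers the squared error by $b^2$ per copy, while deleting a row of the second block lowers it by only $J$. So the second block is left intact. It still has rank $K+1$ after any $Q$ columns are deleted, and the sequential procedure ends with error at least $1$.

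### 4.2 Denoising with corrupted rows and columns

**Corollary 2 (Denoising).** *Suppose that $A$ agrees with $L+E$ outside a set $R^*$ of $p$ rows and $q$ columns, where $\operatorname{rank}L\le k$. The entries on $R^*$ are arbitrary. Run Algorithm 1 in the spectral norm with budgets $(6k+1,6p+1,6q+1)$ and $\varepsilon=1/8$, and set $\hat L=(A^R)_{[6k]}$. Then*

$$
\|(\hat L-L)^{R\cup R^*}\|_{\rm op}\le4\|E^{R^*}\|_{\rm op}+\delta\|A\|_{\rm op}.
$$

*The Frobenius norm of the same matrix is at most $\sqrt{7k}$ times this bound.*

*Proof.* We have $\rho<1/2$ and $\mathrm{OPT}(k,p,q)\le\|E^{R^*}\|_{\rm op}$. Theorem 1 gives $\|A^R-\hat L\|_{\rm op}\le3\|E^{R^*}\|_{\rm op}+\delta\|A\|_{\rm op}$. Outside $R\cup R^*$ we have $\hat L-L=(\hat L-A^R)+E$. Finally, $\hat L-L$ has rank at most $7k$. ∎

For independent standard Gaussian noise and small $\delta$, the squared Frobenius error outside $7p$ rows and $7q$ columns is $O(k(m+n))$ with high probability. This is the usual rate for a truncated SVD on uncorrupted data. It does not depend on $p$ or $q$, which may be constant fractions of $m$ and $n$. No incoherence or spectral gap is required of $L$.

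The noise needs to be small only after trimming. Let $m=n$, let $E$ have i.i.d. entries of mean $0$ and variance $1$, and fix a small $\zeta>0$. Rebrova and Vershynin [16] show that, with probability tending to $1$, zeroing some $\zeta n\times\zeta n$ submatrix of $E$ leaves spectral norm $O_\zeta(\sqrt n)$. Adding its rows to $R^*$ gives the rate $O_\zeta(kn)$ with only two moments.

### 4.3 Graphs and kernel matrices

In an adjacency or kernel matrix, one bad item corrupts both its row and its column.

**Corollary 3 (Principal Submatrices).** *If $A$ is symmetric and $P=Q$, then Algorithm 1 can be run so that it deletes the same indices from both axes. Theorem 1 then applies to competitors that delete $p$ indices, with $\rho=k/K+2p/P$.*

*Proof.* Exchanging the row and column variables transposes $M$ and so preserves $\Phi_\theta$. By convexity, averaging $z$ with its exchanged copy does not increase $\Phi_\theta$. Break ties in the same way on both axes. ∎

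Suppose that some $p$ vertices of a graph can be deleted so that at most $k$ adjacency eigenvalues exceed $\tau$ in absolute value. We then find $6p$ vertices whose deletion leaves at most $6k$ eigenvalues exceeding $3\tau$ in absolute value.

For $k=0$, $K=1$ and $P=2p+1$, the algorithm finds a vertex cover of size $2p$ whenever one of size $p$ exists. Under the Unique Games Conjecture, the coefficient $2$ in Corollary 3 is therefore optimal unless P = NP [12].

## 5 Conclusion

Rows and columns can be trimmed together by convex programming, in every unitarily invariant norm. The rank budget and the two trimming budgets enter through the single quantity $\rho$, and under SSEH the threshold for approximation is $\rho=1$. We leave open the boundary case $\rho=1$. We also do not know the best ratio for the spectral norm when $\rho<1$.

## A Proof of Theorem 1

We use the notation of Section 2.1. Whenever $y$, $g$, $D$ or $\ell$ appears, $\omega$ is assumed differentiable on $(0,\infty)^d$. We state three lemmas, deduce the theorem, and then prove the lemmas.

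**Lemma 1 (Convexity and Gradient).** *The function $F_\theta$ is convex on $\mathbb R^{\mathcal L}$. If $\omega$ is differentiable, then:*

1. *$\nabla F_\theta(z)=-\ell$;*
2. *$y_r\ge0$ and $g_r\le1$, with $g_r=1$ whenever $c_r<\sigma_r$;*
3. *$(c_r-c_s)(y_r-y_s)\ge0$ for all $r,s$.*

Clipping can destroy the low-rank structure of a submatrix. The next lemma restores it by replacing coordinate subspaces with general ones.

**Lemma 2 (Transfer to the Clipped Matrix).** *For every set $R$ of lines and every $k\ge0$, there are orthogonal projectors $\Pi$ on $\mathbb R^m$ and $\tilde\Pi$ on $\mathbb R^n$ such that $\sigma_r(\Pi C\tilde\Pi)\le\sigma_{k+r}(M^R)$ for all $r$, and*

$$
\sum_rg_r\big(\|\Pi u_r\|^2+\|\tilde\Pi v_r\|^2-1\big)\ge D-k-\ell(R). \tag{4}
$$

**Lemma 3 (Lower Bound on Every Competitor).** *Let $z\ge0$, let $R$ be a set of lines, and let $k\ge0$.*

1. *If $\omega=2\nu$ and $k+\ell(R)\le\beta D$ with $0\le\beta<1$, then $e^{\theta/2}\,\mathrm{err}_k(A^R)\ge D/\chi(\beta)$.*
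2. *If $\omega=\|\cdot\|_2^2$, then $e^\theta\,\mathrm{err}_k(A^R)^2\ge D-k-\ell(R)$ in the Frobenius norm.*

### Proof of the theorem

Fix $(k,p,q)$ with $\rho\le1-\varepsilon$, and let $R^*$ attain $\mathrm{OPT}=\mathrm{OPT}(k,p,q)$. Put

$$
\rho'=\rho+3\eta<1,\qquad\tau^*=\frac{\chi(\rho')\,\mathrm{OPT}}{1-\eta}.
$$

We first show that

$$
\tau>\tau^*\quad\Longrightarrow\quad\mathrm{err}_{K-1}(A^{R_\tau})\le e^{2\eta}\tau. \tag{5}
$$

Let $z$ be the point computed for such a $\tau$.

*Smoothing.* This step is used only in the analysis. Add a small multiple of $\|\cdot\|_2$ to the dual norm of $\nu$, and let $\tilde\nu$ be the dual of the sum. The sum is strictly convex, so $\tilde\nu$ is differentiable away from $0$. It has the same symmetries as $\nu$, and we can arrange $(1-\zeta)\nu\le\tilde\nu\le\nu$ for any given $\zeta\in(0,\eta]$.

The corresponding objective satisfies $(1-\zeta)\Phi_\theta\le\tilde\Phi_\theta\le\Phi_\theta$ on the nonnegative orthant. For small $\zeta$, the point $z$ therefore minimizes $\tilde\Phi_\theta$ to accuracy $\eta^2/(2N)$.

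*A Nearby Stationary Point.* Let $z'$ minimize $\tilde\Phi_\theta(x)+\frac1{2N}\|x-z\|_2^2$ over $x\ge0$. Comparing with $x=z$ gives $\|z'-z\|_2\le\eta$. From now on, $M,C,D,\ell$ are taken at $z'$ with $\omega=2\tilde\nu$. The optimality conditions, Lemma 1 and $\lambda_i\ge1/N$ give

$$
\ell_i\le(1+\eta)\lambda_i\ \text{ for all }i,\qquad\ell_i\ge(1-\eta)\lambda_i\ \text{ if }z'_i>0. \tag{6}
$$

*The Total Score Is Small.* Suppose that $D\ge(1-\eta)K$. By (6),
$$k+\ell(R^*)\le(1+\eta)\rho K\le\rho'D.$$
Since $e^{\theta/2}=K/\tau$ and $\tilde\nu\le\nu$, Lemma 3 gives $(K/\tau)\,\mathrm{OPT}\ge(1-\eta)K/\chi(\rho')$. This says $\tau\le\tau^*$, a contradiction. Hence $D<(1-\eta)K$.

*Rounding.* The row scores sum to $D$, so (6) shows that fewer than $P$ rows have $z'_i>0$. Likewise, fewer than $Q$ columns do. Every line with $z_i>\eta$ is among these and so belongs to $R_\tau$. Thus every kept line has $z'_i\le2\eta$.

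By Lemma 1, $M-C$ has rank at most $D<K$. By homogeneity, $\tilde\nu(c)=\langle y,c\rangle=D$, so $\|C\|_\nu\le D/(1-\eta)<K$. Hence $\mathrm{err}_{K-1}(M^{R_\tau})<K$. Undoing the weights on the kept lines multiplies this error by at most $e^{2\eta}e^{-\theta/2}$. This proves (5).

*Choosing the Scale.* If some grid value exceeds $\tau^*$, apply (5) to the first such value. Otherwise every candidate has error at most $\|A\|_\nu\le\tau^*$. In both cases the best error is at most $\max\{e^{3\eta}\tau^*,\ \frac12e^{2\eta}\delta\|A\|_\nu\}$. Moreover,

$$
\frac{e^{3\eta}}{1-\eta}\cdot\frac{\chi(\rho')}{\chi(\rho)}\le\frac1{(1-3\eta)(1-\eta)(1-3\eta/\varepsilon)^2}\le\frac1{1-10\eta/\varepsilon}\le1+\frac\varepsilon3.
$$

This proves the error bound, with room to compare the candidates in finite precision.

*Running Time.* Choosing $c_r=\min(\sigma_r,1)$ in (3) gives
$$0\le F_\theta(z)\le2\sum_r\big(1+\max(0,\log\sigma_r)\big).$$
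Every minimizer of $\Phi_\theta$ has $z_i\le NF_\theta(0)$, and the inner minimizer has $t_r\le F_\theta(z)/2$. So both convex problems can be restricted to boxes of polynomial side length. On these boxes all quantities have polynomially bounded logarithms. The ellipsoid method minimizes such a function in polynomial time from approximate function values [9, Section 4.3]. We apply it to the inner problem to evaluate $F_\theta$, and then to the outer problem. The grid has $O(\eta^{-1}\log(2/\delta))$ points. ∎

### Proofs of the lemmas

*Proof of Lemma 1.* Write $F_\theta(z)=\psi(\log\sigma(M))$, where

$$
\psi(x)=\min_{t\ge0}\Big\{\omega(e^{x-t})+2\sum_rt_r\Big\}.
$$

The function $\omega$ is convex and nondecreasing on the positive orthant, so the minimand is jointly convex in $(x,t)$. Hence $\psi$ is convex, symmetric and nondecreasing. Such a function is monotone under weak majorization [4, Section II.3].

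Let $X$ and $Y$ be positive diagonal matrices. The matrices $X^{1/2}MYM^TX^{1/2}$ and $XMYM^T$ are similar, so

$$
\|X^{1/2}MY^{1/2}\|_{\rm op}^2\le\|XMY\|_{\rm op}\|M\|_{\rm op}.
$$

Apply this to the $r$-th compound matrices, whose operator norms are the products of the top $r$ singular values. It follows that $\log\sigma(M)$ at the midpoint of two points is weakly majorized by the average of its values at those points. Thus $F_\theta$ is midpoint convex. It is continuous, so it is convex.

Now let $\omega$ be differentiable. Part 2 follows from the monotonicity of $\omega$ and the optimality conditions for $t$. Part 3 is the monotonicity of $\nabla\omega$, applied to $c$ and to $c$ with entries $r$ and $s$ exchanged.

For Part 1, fixing the optimal $t$ gives a differentiable function that touches the convex function $\psi$ from above. So $\psi$ is differentiable, with gradient $2g$. By [13], a symmetric function of the eigenvalues of a symmetric matrix is differentiable wherever the underlying function is. Its gradient has the same eigenvectors, with the partial derivatives as eigenvalues.

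Apply this to $MM^T$, whose top $d$ eigenvalues are separated from the rest. The gradient with respect to $MM^T$ is $\sum_rg_r\sigma_r^{-2}u_ru_r^T$. For a row $i$ and a column $j$,

$$
\partial_{z_i}(MM^T)=-\tfrac12\big(e_ie_i^TMM^T+MM^Te_ie_i^T\big),\qquad\partial_{z_j}(MM^T)=-Me_je_j^TM^T.
$$

The chain rule gives $-\ell_i$ and $-\ell_j$. ∎

*Proof of Lemma 2.* Let $S$ and $T$ be the rows and the columns in $R$. Put $G=\sum_rg_ru_ru_r^T$ and $G'=\sum_rg_rv_rv_r^T$. Both lie between $0$ and $I$, and their diagonals are the scores.

Let $\Pi$ project onto the orthogonal complement of the span of $\{e_i:i\in S\}$ and the columns of $(M^R)_{[k]}$. These two families are orthogonal to each other, so

$$
\operatorname{tr}(G\Pi)\ge D-\ell(S)-k. \tag{7}
$$

Let $W$ have the columns $e_j$, $j\notin T$. Then $\Pi MWW^T=\Pi(M^R-(M^R)_{[k]})$, so $\sigma_r(\Pi MW)\le\sigma_{k+r}(M^R)$.

Write $M=CB$, where $B=I+\sum_r(\sigma_r/c_r-1)v_rv_r^T\succeq I$. Define

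$$
\Gamma=W^TB^2W\succeq I,\qquad\tilde W=BW\Gamma^{-1/2},\qquad\tilde\Pi=\tilde W\tilde W^T.
$$

The columns of $\tilde W$ are orthonormal, and $\Pi C\tilde W=\Pi MW\Gamma^{-1/2}$. Since $\Gamma^{-1/2}$ is a contraction, the bound on singular values follows.

By Part 2 of Lemma 1, $B$ differs from $I$ only on the kernel of $I-G'$. Hence $B(I-G')B=I-G'\succeq0$, and

$$
\operatorname{tr}\big(\tilde\Pi(I-G')\big)=\operatorname{tr}\big(\Gamma^{-1}W^T(I-G')W\big)\le\operatorname{tr}\big(WW^T(I-G')\big).
$$

The projectors $\tilde\Pi$ and $WW^T$ have equal rank. Therefore
$$\operatorname{tr}(G'\tilde\Pi)\ge\operatorname{tr}(G'WW^T)=D-\ell(T).$$
Adding (7) and subtracting $D$ gives (4). ∎

*Proof of Lemma 3.* Take the projectors from Lemma 2 and put $X=\Pi C\tilde\Pi$. Since $z\ge0$,

$$
\|X\|_\nu\le\mathrm{err}_k(M^R)\le e^{\theta/2}\,\mathrm{err}_k(A^R).
$$

It remains to bound $X$ from below. Define $d\times d$ matrices $a$ and $b$ by $a_{rs}=u_r^T\Pi u_s$ and $b_{rs}=v_r^T\tilde\Pi v_s$. Both lie between $0$ and $I$. Put $E=a+b-I$, so that (4) reads $\sum_rg_rE_{rr}\ge D-k-\ell(R)$.

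*Part 2.* Let $\Lambda=\operatorname{diag}(c)$. Since $\operatorname{tr}(\Lambda(I-a)\Lambda(I-b))\ge0$ and $g_r=c_r^2$,

$$
\|X\|_F^2=\operatorname{tr}(\Lambda a\Lambda b)\ge\operatorname{tr}(\Lambda^2E)\ge D-k-\ell(R).
$$

*Part 1.* Let $Y=\sum_ry_ru_rv_r^T$. Because $y$ is a gradient of the norm $\nu$, we have $\langle y,x\rangle\le\nu(x)$ for all $x$. The trace inequality and the symmetry of $\nu$ then give

$$
\|X\|_\nu\ge\langle Y,X\rangle=\sum_{r,s}y_rc_s\,a_{rs}b_{rs}.
$$

Put $H=a-b$, so that $4a_{rs}b_{rs}=((I+E)_{rs})^2-(H_{rs})^2$. Dropping nonnegative off-diagonal terms gives

$$
\sum_{r,s}y_rc_s\,((I+E)_{rs})^2\ge\sum_rg_r(1+E_{rr})^2. \tag{8}
$$

The matrices $E+H=2a-I$ and $E-H=2b-I$ are symmetric contractions. Averaging their squares gives $E^2+H^2\preceq I$. Part 3 of Lemma 1 says that $y_rc_s+y_sc_r\le g_r+g_s$. Since $H$ is symmetric,

$$
\sum_{r,s}y_rc_s(H_{rs})^2\le\sum_rg_r(H^2)_{rr}\le\sum_rg_r\big(1-(E_{rr})^2\big). \tag{9}
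$$

Let $\bar e=D^{-1}\sum_rg_rE_{rr}$, so $\bar e\ge1-\beta>0$. Subtracting (9) from (8) and using Jensen's inequality, we obtain

$$
\|X\|_\nu\ge\frac12\sum_rg_r\big(E_{rr}+(E_{rr})^2\big)\ge\frac D2(\bar e+\bar e^2)\ge\frac D2(1-\beta)(2-\beta).\qquad∎
$$

## B Proof of Theorem 2

*Notation.* Here $\omega=\|\cdot\|_2^2$ and $\|A\|_F=1$. Then $F_\theta(z)=\operatorname{tr}\phi(MM^T)$, where $\phi(x)=x$ on $[0,1]$ and $\phi(x)=1+\log x$ for $x\ge1$. In particular, $\partial_\theta F_\theta=D$.

Call a set of lines *admissible* if it has at most $P$ rows and at most $Q$ columns. Let $\mathcal W$ be the convex hull of the indicator vectors of admissible sets. It is closed under decreasing coordinates toward $0$, and

$$
\langle\ell,w\rangle\le2KZ\qquad\text{for all }w\in\mathcal W. \tag{10}
$$

Put $\mathcal X=[0,\Theta]^{\mathcal L}\cap2\Theta\mathcal W$.

**Lemma 4 (Descent Bound).** *If $\|\Delta\|_\infty\le1/2$, then*

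$$
0\le F_\theta(z+\Delta)-F_\theta(z)+\langle\ell,\Delta\rangle\le2\sum_i\ell_i\Delta_i^2.
$$

**Lemma 5 (Invariants).** *Every iterate of Algorithm 2, including the last, satisfies:*

1. *$z\in\Theta\mathcal W$ and $\|z\|_\infty\le\Theta-1$;*
2. *$Z\le1-3\eta$;*
3. *$\Phi_\theta(z)\le\Phi_\theta(x)+\eta^3K$ for all $x\in\mathcal X$.*

**Lemma 6 (Rounding).** *At the last iterate, the set $R$ in Step 3 exists, and*

$$
\ell(U)\le\lambda(U)+5\eta K\quad\text{for every admissible }U, \tag{11}
$$

$$
e^\theta\,\mathrm{err}_K(A^R)^2\le D-KZ+12\eta K. \tag{12}
$$

### Proof of the theorem

There are at most $\Theta^2/\gamma^2=144\,\Theta^4/\eta^6$ iterations, and each needs one SVD. If the algorithm stops with $\theta\ge\theta_1$, then (12) gives
$$\mathrm{err}_K(A^R)^2\le e^{-\theta_1}(d+K)\le\delta^2.$$

Otherwise $Z\ge1-4\eta$. An optimal set $R^*$ for $(k,p,q)$ is admissible, and $k+\lambda(R^*)\le\rho K\le(1-21\eta)K$. By Part 2 of Lemma 3, followed by (11) and (12),

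$$
e^\theta\,\mathrm{OPT}^2\ge D-k-\ell(R^*)\ge D-K+16\eta K\ge e^\theta\,\mathrm{err}_K(A^R)^2.\qquad∎
$$

### Proofs of the lemmas

*Proof of Lemma 4.* The lower bound is Lemma 1. For the upper bound, note that $\operatorname{tr}\phi$ is concave on positive semidefinite matrices, and that $MM^T$ is linear in the column weights $e^{-z_j}$. For $\Delta'$ supported on columns, the tangent bound in these weights is

$$
F_\theta(z+\Delta')\le F_\theta(z)+\sum_j\ell_j(e^{-\Delta'_j}-1).
$$

By transposition, the same bound holds for $\Delta'$ supported on rows. Write $\Delta$ as the average of twice its row part and twice its column part. Convexity gives

$$
F_\theta(z+\Delta)\le F_\theta(z)+\frac12\sum_i\ell_i(e^{-2\Delta_i}-1).
$$

Now use $e^s\le1+s+s^2$ for $|s|\le1$. ∎

*Proof of Lemma 5.* Initially $D\le1/(2N)$. So $Z\le1/4$, every score is below its price, and $z=0$ minimizes $\Phi_{\theta_0}$ over $z\ge0$.

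Consider one iteration, which starts with $Z<1-4\eta$. Put $h=\gamma^2/\Theta$, $\Delta=(\gamma/\Theta)(\Theta\mathbf 1_U-z)$ and $z^+=z+\Delta$.

*Part 1.* Since $Z<1$, the set $U$ is admissible, so $z^+\in\Theta\mathcal W$. The score of a line is at most its squared norm in $M$, so $\ell_i\le e^{\theta-z_i}$. A line with $z_i\ge\Theta-2$ is therefore not in $U$. Hence $z^+_i\le\Theta-1$ for all $i$.

We also have $\|\Delta\|_\infty\le\gamma$. By (10), $\sum_i\ell_i|\Delta_i|\le4\gamma K$, so

$$
\sum_i\ell_i\Delta_i^2\le4\gamma^2K. \tag{13}
$$

*Part 2.* Let $I$ be a set of $P$ rows or of $Q$ columns, and let $\ell^+$ be the scores at $(\theta,z^+)$. Lemma 4 and (13) give

$$
\begin{aligned}
\gamma\,\ell^+(I)&\le F_\theta(z^+-\gamma\mathbf 1_I)-F_\theta(z^+)\\
&\le\gamma\,\ell(I)+2\sum_i\ell_i(\Delta-\gamma\mathbf 1_I)_i^2\le\gamma\,\ell(I)+20\gamma^2K.
\end{aligned}
$$

Each $g_r$ grows by a factor of at most $e^{2\gamma}$. So replacing $z$ by $z^+$ raises the load by at most $20\gamma$.

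Raising $\theta$ by at most $h$ leaves the singular vectors unchanged and multiplies each $g_r$ by at most $e^h$. Throughout this increase, the load is at most $e^h(Z+20\gamma)\le Z+24\gamma\le1-3\eta$.

*Part 3.* Fix $x\in\mathcal X$ and let $G=\Phi_\theta(z)-\Phi_\theta(x)$. The point $\Theta\mathbf 1_U$ minimizes $\langle\lambda-\ell,\cdot\rangle$ over $[0,\Theta]^{\mathcal L}$. By Lemma 4, (13) and convexity,

$$
\Phi_\theta(z^+)-\Phi_\theta(x)\le(1-\gamma/\Theta)G+8\gamma^2K.
$$

As $\theta$ increases, the left side has derivative $D(z^+)-D(x)$. Both $D$ and $F_\theta-D=\sum_r\max(0,\log\sigma_r^2)$ are nonincreasing in every coordinate of $z$. So, at each intermediate scale,

$$
\begin{aligned}
D(z^+)-D(x)&\le D(z^+)-D(z^++x)\le F_\theta(z^+)-F_\theta(z^++x)\\
&\le\langle\ell(z^+),x\rangle\le4\Theta K.
\end{aligned}
$$

The last step uses (10) and the bound on the load from Part 2. The new value of $G$ is therefore at most

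$$
(1-\gamma/\Theta)\eta^3K+8\gamma^2K+4\Theta hK=(1-\gamma/\Theta)\eta^3K+12\gamma^2K=\eta^3K.\qquad∎
$$

*Proof of Lemma 6.* For admissible $U$, the point $z+\eta\mathbf 1_U$ lies in $\mathcal X$. Lemmas 4 and 5 give
$$-\eta^3K\le\eta\lambda(U)-\eta\ell(U)+2\eta^2\ell(U).$$
Since $\ell(U)\le2K$, this proves (11).

Put $s_i=\min(z_i,\eta)$. For any set $U$ of lines, subtracting $s_i$ from $z_i$ for each $i\in U$ gives a point of $\mathcal X$. Hence

$$
\sum_{i\in U}s_i\big(\lambda_i-(1+2\eta)\ell_i\big)\le\eta^3K. \tag{14}
$$

Note that $1-(1+2\eta)Z\ge\eta$. If $H$ contained $P$ rows or $Q$ columns, applying (14) to them would give $\eta^2K\le\eta^3K$, which is false. So $H$ is admissible and $R$ exists.

Every line outside $B$ has $\ell_i\le Z\lambda_i$. Applying (14) to these lines gives $\sum_{i\notin B}\lambda_is_i\le\eta^2K$. Consequently,

$$
\lambda(H\setminus B)\le\eta K,\qquad\sum_i\ell_is_i\le\eta\,\ell(B)+\eta^2K\le3\eta K. \tag{15}
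$$

The sets $R$ and $B$ have the same numbers of rows and of columns, so $\lambda(B\setminus R)=\lambda(H\setminus B)$. By (11), $\ell(B\setminus R)\le6\eta K$.

Let $E=M-M_{[K]}$. Since $Z<1$, we have $\sigma_K<1$. So $E$ is a sum of some of the SVD terms of $C$. It follows that $\|E\|_F^2=D-\sum_{r\le K}g_r$ and that line $i$ of $E$ has squared norm at most $\ell_i$.

Let $S$ and $T$ be the rows and the columns in $R$. We can bound $\|E^R\|_F^2$ by summing over singular values, over kept rows, or over kept columns:

$$
\|E^R\|_F^2\le D-\max\Big\{\sum_{r\le K}g_r,\ \ell(S),\ \ell(T)\Big\}\le D-KZ+6\eta K.
$$

Kept lines have $z_i=s_i<\eta$, so $e^{z_i+z_j}\le1+2(s_i+s_j)$ on kept entries. Undoing the weights and using (15), we get

$$
e^\theta\,\mathrm{err}_K(A^R)^2\le\sum_{i\notin S,\,j\notin T}e^{z_i+z_j}E_{ij}^2\le\|E^R\|_F^2+2\sum_i\ell_is_i\le D-KZ+12\eta K.\qquad∎
$$

### B.1 Proof of Corollary 1

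Repeat the last part of the preceding proof with $E=M-M_{[K-1]}$. This is still a sum of SVD terms of $C$, because $\sigma_K<1$. Its squared norm has grown by at most $1$ and is still at most $D$. If the algorithm stops with $\theta\ge\theta_1$, the error is at most $\delta$, as before.

Otherwise $Z\ge1-4\eta$. Put $x=D-KZ\ge0$. The rounding argument gives
$$e^\theta\,\mathrm{err}_k(A^R)^2\le x+1+0.12\,\varepsilon.$$
An optimal set $R^*$ has $\lambda(R^*)\le\varepsilon/3$, so Lemma 3 and (11) give

$$
e^\theta\,\mathrm{OPT}^2\ge x+K(1-4\eta)-k-\varepsilon/3-5\eta K\ge x+1-0.43\,\varepsilon.
$$

The ratio of the two bounds is at most $(1+0.12\varepsilon)/(1-0.43\varepsilon)\le1+\varepsilon$. ∎

## C Proof of Theorem 3

We use the following result of Manurangsi [14, Lemma 4]. Assuming SSEH, for every $\xi>0$ it is NP-hard to distinguish two kinds of hypergraph $(V,\mathcal E)$:

- **Yes:** $V$ splits into two halves, each of which contains at least a $1/2-\xi$ fraction of the hyperedges.
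- **No:** every set of at most $|V|/2$ vertices contains at most a $\xi$ fraction of the hyperedges.

Hyperedges are nonempty, and by repeating them we may assume that $|\mathcal E|$ is large. Encoding intersections of hyperedges as a graph follows [14], and encoding expansion as rank follows [10].

*Parameters.* Choose integers $t\ge1$ and $a,b\ge0$ such that $\alpha_0=a2^{-t}$ and $\beta_0=b2^{-t}$ satisfy

$$
\alpha_0<\alpha,\qquad\beta_0<\beta,\qquad0<1-\alpha_0-\beta_0<\kappa.
$$

Any dyadic pair close enough to $(\alpha,\beta)/(\kappa+\alpha+\beta)$ will do. Let $\xi$ be a small rational constant and put $\zeta=3^t\xi$.

*Construction.* Let $W=\mathcal E^t$ and $s=|W|$, and identify $W$ with $\{1,\dots,s\}$. Call $x,y\in W$ *adjacent* if their corresponding hyperedges intersect in each of the $t$ coordinates.

Put $J=\lceil s/\zeta\rceil$ and $n=sJ$. Define an $n\times s$ matrix $B$, with rows indexed by $(x,j)\in W\times\{1,\dots,J\}$, by

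$$
B_{(x,j),y}=\begin{cases}j^{\,y}&\text{if }x\text{ and }y\text{ are adjacent},\\0&\text{otherwise}.\end{cases}
$$

Set $A=BB^T$, $K=\lfloor(1-3\zeta)s\rfloor$ and $P=Q=\lfloor(1-3\zeta)n\rfloor$. The construction takes polynomial time.

**Lemma 7 (Expansion).** *In the No case, every subset of $W$ of density larger than $3^{t-1}\xi$ is adjacent to all but a $3^{t-1}\xi$ fraction of $W$.*

*The Yes Case.* Choosing one of the two halves in each coordinate defines $2^t$ disjoint classes in $W$. Elements of different classes are not adjacent. Each class has density at least $(1/2-\xi)^t\ge2^{-t}(1-\zeta)$.

Choose disjoint families $\mathcal A$ and $\mathcal B$ of $a$ and $b$ classes. Keep row $(x,j)$ of $A$ if $x$ lies in a class outside $\mathcal A$. Keep column $(x,j)$ if $x$ lies in a class outside $\mathcal B$. This deletes at most $(\alpha_0+\zeta)n$ rows and $(\beta_0+\zeta)n$ columns.

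A kept entry equals $\sum_yB_{(x,j),y}B_{(x',j'),y}$. The first factor vanishes when $y$ lies in a class of $\mathcal A$, and the second vanishes when $y$ lies in a class of $\mathcal B$. So the kept submatrix has rank at most $(1-\alpha_0-\beta_0+\zeta)s$. For small $\xi$ and large $s$, these three bounds are at most $\alpha P$, $\beta Q$ and $\kappa K$, respectively.

*The No Case.* Delete any $P$ rows and $Q$ columns. What remains is $B_1B_2^T$, where each of $B_1$ and $B_2$ consists of at least $3\zeta n$ rows of $B$.

The elements $x$ with fewer than $s$ rows in $B_1$ account for at most $s^2\le\zeta n$ of its rows. So the set $X$ of elements with at least $s$ rows in $B_1$ has density at least $2\zeta$.

For $x\in X$, those rows span all vectors supported on the neighbors of $x$. Otherwise a nonzero polynomial of degree at most $s$ with no constant term would have $s$ distinct positive roots. By Lemma 7, the row space of $B_1$ therefore contains all but $\zeta s$ of the coordinate vectors. The same holds for $B_2$.

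The two row spaces share at least $(1-2\zeta)s$ coordinate vectors. Taking the corresponding linear combinations of rows and columns of $B_1B_2^T$ produces an identity matrix of at least that order. Hence $\operatorname{rank}(B_1B_2^T)>K$, and $\mathrm{OPT}(K,P,Q)>0$. ∎

*Proof of Lemma 7.* We use induction on $t$. For $t=1$, a set of density larger than $\xi$ covers more than half of $V$. Its non-neighbors lie inside the uncovered part, so they have density at most $\xi$.

For $t\ge2$, put $\xi'=3^{t-2}\xi$ and let $X\subseteq\mathcal E^{t-1}\times\mathcal E$ have density larger than $3\xi'$. Let $G$ be the set of last coordinates $e$ whose slice $X_e\subseteq\mathcal E^{t-1}$ has density larger than $\xi'$. Then $G$ has density larger than $2\xi'\ge2\xi$.

By induction, each slice $X_e$ with $e\in G$ is adjacent to all but a $\xi'$ fraction of $\mathcal E^{t-1}$. By Markov's inequality, all but a $2\xi'$ fraction of the points $w\in\mathcal E^{t-1}$ are adjacent to $X_e$ for at least half of the $e\in G$.

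For such a $w$, those $e$ form a set of density larger than $\xi$. By the case $t=1$, the point $(w,f)$ is adjacent to $X$ for all but a $\xi$ fraction of $f\in\mathcal E$. The non-neighbors of $X$ therefore have density at most $2\xi'+\xi\le3\xi'$. ∎
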